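\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{note}{Note}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tE}{\tilde{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Attainable accuracy of coarse grid corrections\\ for the matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
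Coarse grid corrections for the matrix exponential and the $\varphi$ matrix
function leave an error which no solver tolerance removes. We determine how far
it can be reduced by the choice of the coarse grid matrix. The fine grid matrix
$A$ is assumed to have a positive semidefinite symmetric part, the prolongation
is assumed to have orthonormal columns, and errors in $\exp(-tA)$ and
$\varphi(-tA)$ are measured in the operator norm, uniformly in $t\in[0,T]$.
The error is at least the leakage, that is, the part of the exact solution which
leaves the coarse space. For the $\varphi$ function, and for the exponential of a
symmetric matrix, some coarse grid matrix attains this bound up to a factor
of~50. For the exponential of a nonsymmetric matrix the bound is attained up to a
factor $O(\sqrt{\ln(2+T\|A\|)})$. An upwind advection matrix with a specially
constructed coarse space shows that this order is sharp. In contrast, the Galerkin
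matrix can lose a factor of order $\sqrt{T\|A\|}$. No restriction is placed on the
sparsity of the coarse grid matrix or on the cost of forming it.
\end{abstract}

\section{Introduction}
This paper studies the accuracy limit of the coarse grid correction (CGC) method
proposed by Botchev~\cite{Botchev} for the matrix exponential and the function
$\varphi(z)=(e^z-1)/z$. The method moves a part of the computation from a fine grid
matrix $A$ to a coarse grid matrix $\tA$ and interpolates the result with a
prolongation $Q$. For $f=\exp$ or $f=\varphi$, the worst error committed in this
way on a time interval $[0,T]$ is
\begin{equation}\label{err}
\err_f(\tA)=\max_{t\in[0,T]}\|f(-tA)Q-Qf(-t\tA)\|.
\end{equation}
As in~\cite{Botchev}, we assume that $A$ is \emph{accretive}, i.e., that $A+A^T$ is
positive semidefinite. If $\tA$ is accretive as well, the analysis
in~\cite{Botchev} gives $\err_\varphi(\tA)\leqs T\|Q\tA-AQ\|$. It is observed there
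that estimates of this type are far from sharp. The reduction of the coarse grid
error and the behavior of the method for nonsymmetric $A$ are left for further
research.

A part of the error is due to the coarse space alone. Let $Q$ have orthonormal
columns. Then, for every $\tA$,
\begin{equation}\label{leak}
\err_f(\tA)\geqs\delta_f:=\max_{t\in[0,T]}\|(I-QQ^T)f(-tA)Q\|.
\end{equation}
We call $\delta_f$ the \emph{leakage} and ask whether it can be attained up to a
constant. This would be an analogue of C\'ea's lemma for the CGC method. The
difficulty is that one matrix $\tA$ has to serve all $t$, whereas the best
approximations $Q^T\exp(-tA)Q$ do not form a semigroup. The Galerkin matrix
$Q^TAQ$, which minimizes $\|Q\tA-AQ\|$, can miss the bound by a factor of order
$\sqrt{T\|A\|}$ even for symmetric $A$.

The answer is different for the two functions. For every accretive $A$ and every
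$Q$ with orthonormal columns there are accretive coarse grid matrices with,
respectively,
\begin{align}
\err_\varphi(\tA)&\leqs 50\,\delta_\varphi,\label{main1}\\
\err_{\exp}(\tA)&\leqs C\sqrt{\ln(2+T\|A\|)}\;\delta_{\exp},\label{main2}
\end{align}
where $C$ is an absolute constant (Propositions~\ref{p:phi} and~\ref{p:exp}).
For symmetric $A$ the factor in~\eqref{main2} can be replaced by~50.
For nonsymmetric $A$ its order cannot be improved, even if nonaccretive $\tA$ are
admitted (Proposition~\ref{p:low}). Moreover, for upwind advection matrices we
construct coarse spaces whose leakage tends to zero, uniformly in $t\geqs0$, while
every accretive $\tA$ has $\err_{\exp}(\tA)\geqs1/20$ on a sufficiently long
interval. The matrices in~\eqref{main1} and~\eqref{main2} are in general dense.
Thus, the results describe what is attainable and do not provide a fast solver.

Error bounds for reduced linear evolution problems are mostly of two kinds. The
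first kind integrates a residual~\cite{BGH13} and, unless the solution decays, grows
linearly with time. The estimate of~\cite{Botchev} and the bounds for aggregated
Markov chains in~\cite{MichelSiegle} are of this kind. The second kind avoids the
growth for symmetric problems, but requires the coarse space to approximate the
dominant eigenvectors~\cite{SNS10} or the inverse
operator~\cite{BSTW77,FornaceLindsey}. Quasi-optimality of the Galerkin method for
parabolic problems, in space-time norms, is equivalent to the stability of the
orthogonal projection in the energy norm~\cite{TV16}. For near-optimality of the
Lanczos method, where the space is tailored to one vector, see~\cite{ChenPersson}.
Estimates~\eqref{main1} and~\eqref{main2} need no symmetry, spectral gap,
approximation property or stability assumption. We know of no earlier estimate of
this form, nor of a lower bound valid for all $\tA$ which exceeds~\eqref{leak} by an
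unbounded factor.

In operator theory, the closest question is whether an approximately multiplicative
map is close to a multiplicative one~\cite{Johnson88}. Kazhdan~\cite{Kazhdan82}
proved this for unitary-valued maps of amenable groups. Our proof
of~\eqref{main2} uses averaging, as his does, together with Arveson's distance
formula~\cite{Arveson75}, a standard tool in the perturbation theory of
nests~\cite{Davidson88}. The lower bound borrows the lacunary mechanism of the
examples of Foguel and Lebow~\cite{Foguel64,Lebow68}.

The plan of the paper is the following. The rest of this section recalls the CGC
method, and Section~\ref{s:set} collects notation and known facts. The upper bounds
are proved in Section~\ref{s:up}, first for $\varphi$ and then for the exponential.
Section~\ref{s:low} contains the examples and lower bounds. Conclusions and open
questions are given in the last section.

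\subsection{The two-grid correction}
The solution of $y'=-Ay+g$, $y(0)=y_0$, is $y(t)=y_0+t\varphi(-tA)\bar g$ with
$\bar g=g-Ay_0$. The two-grid method of~\cite{Botchev} sets $\tilde g=Q^T\bar g$ and
$\hat g=\bar g-Q\tilde g$ and returns
$$
y_0+t\varphi(-tA)\hat g+Q\,t\varphi(-t\tA)\tilde g .
$$
Work is saved because a small vector $\hat g$ permits a loose tolerance on the fine
grid. If both matrix functions are evaluated exactly, the error is
\begin{equation}\label{term}
t\bigl(\varphi(-tA)Q-Q\varphi(-t\tA)\bigr)\tilde g,
\end{equation}
of norm at most $t\|\bar g\|\err_\varphi(\tA)$. Inexact evaluations with a residual
tolerance $\mathtt{tol}$ add at most $2t\|\bar g\|\,\mathtt{tol}$. Hence,
$\err_\varphi(\tA)$ is the coarse grid error expressed as a tolerance. The same
splitting of the vector in $\exp(-tA)y_0$ leads to $\err_{\exp}(\tA)$.

\section{Problem setting and known facts}\label{s:set}
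In what follows $A\in\Rr^{N\times N}$ is accretive, $Q\in\Rr^{N\times n}$,
$Q^TQ=I$, $P=QQ^T$ and $\cM=\ran Q$. Norms are Euclidean or the induced operator
norms. Hilbert spaces are real, subspaces are closed, projections are orthogonal,
and $P_\cL$ is the projection onto $\cL$. A contraction is an operator of norm at
most one. For $t\geqs0$ and $z>0$ the matrices $e^{-tA}$, $z(zI+A)^{-1}$,
$A(zI+A)^{-1}$ and
$$
\varphi(-tA)=\int_0^1e^{-stA}\,\mathrm{d}s
$$
are contractions. All constants implied by $O(\cdot)$ are absolute.

We write $\ell(X)=\|(I-P)XP\|$, so that $\delta_f=\max_{t\in[0,T]}\ell(f(-tA))$.
This is a seminorm with $\ell(I)=0$, and the last formula gives
$\delta_\varphi\leqs\delta_{\exp}$. Inserting $I=P+(I-P)$ between two factors, we get
\begin{equation}\label{prod}
\ell(XY)\leqs\ell(X)\|Y\|+\|X\|\ell(Y).
\end{equation}

We use four known facts.
\begin{itemize}
\item[(F1)] For two projections,
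$\|P_1-P_2\|=\max\{\|(I-P_1)P_2\|,\|(I-P_2)P_1\|\}$. The two terms are equal if the
ranks are finite and equal. If $\|P_1-P_2\|<1$, then $P_2=e^ZP_1e^{-Z}$ for some
$Z=-Z^*$ with $\|Z\|=\arcsin\|P_1-P_2\|$, see~\cite{DavisKahan}.
\item[(F2)] (Sz.-Nagy dilation~\cite{SzNagy}.) For a contraction $E$ on $\Rr^N$ there
are a Hilbert space $\cK\supset\Rr^N$, an orthogonal operator $U$ on $\cK$ and a
subspace $\cD\perp\Rr^N$ such that $U\cD\subset\cD$ and $Ux-Ex\in\cD$ for all
$x\in\Rr^N$.
\item[(F3)] (von Neumann's inequality~\cite{SzNagy}.) For a contraction $E$ and a
polynomial $F$, $\|F(E)\|\leqs\max_{|z|=1}|F(z)|$.
\item[(F4)] (Arveson's formula~\cite{Arveson75}, \cite[Chapter~9]{Davidson88}.) Let
$(\mathcal A_k)$ and $(\mathcal B_k)$ be finite decreasing chains of subspaces in the
domain and in the target space of a bounded operator $X$. There is an operator $Y$
with $Y\mathcal A_k\subset\mathcal B_k$ for all $k$ and
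$\|X-Y\|=\max_k\|(I-P_{\mathcal B_k})XP_{\mathcal A_k}\|$.
\end{itemize}

\begin{note}
A general full rank prolongation can be factored as $Q_0R$ with $Q_0^TQ_0=I$. If
$\tA_0$ is constructed for $Q_0$, then $R^{-1}\tA_0R$ satisfies our upper bounds with
the leakage of $Q_0$ and an additional factor $\|R\|$.
\end{note}

\section{Quasi-optimal coarse grid matrices}\label{s:up}
\subsection{The $\varphi$ function and symmetric matrices}
Our coarse grid matrix is the Galerkin matrix of a slightly tilted space $\cX$,
chosen such that both $\cX$ and $(A+\sigma I)\cX$ are close to $\cM$. The prolongation
itself is not changed. The construction is shown in Figure~\ref{f:alg}.

\begin{figure}[ht]
\centering
\begin{tabular}{rl}
\multicolumn{2}{l}{Given $A$, $Q$ and numbers $\sigma$, $\rho$ as in Lemma~\ref{l:tilt}:}\\[1ex]
1. & Set $B=A+\sigma I$ and $q(x)=\|(I-P)x\|^2-4\rho^2\|x\|^2$.\\[.5ex]
2. & Find an $n$-dimensional space $\cX$ with $q(x)\leqs0$, $q(Bx)\leqs0$ for all $x\in\cX$.\\[.5ex]
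3. & Rotate $Q$ by (F1) to an orthonormal basis $Q_1$ of $\cX$.\\[.5ex]
4. & Return $\tA=Q_1^TAQ_1$.
\end{tabular}
\caption{Construction of a quasi-optimal coarse grid matrix}\label{f:alg}
\end{figure}

Step~2 rests on the next lemma. For $n=1$ it is essentially Yuan's
lemma~\cite{Yuan90}. In general it is a real, inequality version of the theorem of Li
and Sze on higher rank numerical ranges~\cite{LiSze}, and we prove it, as they do, by
a canonical form.

\begin{lemma}\label{l:forms}
Let $F,G\in\Rr^{N\times N}$ be symmetric and let $(1-s)F+sG$ have at least $n$
nonpositive eigenvalues for every $s\in[0,1]$. Then $x^TFx\leqs0$ and $x^TGx\leqs0$
on a common subspace of dimension $n$.
\end{lemma}

\begin{proof}
The conclusion is preserved under limits, because the $n$-dimensional subspaces form
a compact set. We may therefore subtract a small multiple of $I$ from $F$ and $G$ and
then apply a smaller generic perturbation. After this, every $(1-s)F+sG$ has at least
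$n$ negative eigenvalues, $F$ and $G$ are nonsingular, and $F^{-1}G$ has simple
eigenvalues. Its eigenvectors are orthogonal in both bilinear forms. Thus, $\Rr^N$
splits into lines and planes, mutually orthogonal in both forms, and the numbers of
negative eigenvalues add up over the summands.

A plane consists of the vectors $x=cz+\bar c\bar z$, where $Gz=\mu Fz$,
$\mu\notin\Rr$ and $z^TFz=1$. Here $x^TFx=2\operatorname{Re}c^2$ and
$x^TGx=2\operatorname{Re}(\mu c^2)$. So the plane contributes one negative eigenvalue
for every $s$ and contains a vector on which both forms are negative. The same is
true for a line on which both forms are negative. Let there be $n-r$ summands of
these two types. If $r\leqs0$, we are done.

Lines on which both forms are positive contribute nothing. Each remaining line has a
basis vector on which $(1-s)F+sG$ takes the value $s-\alpha_i$ or $\beta_j-s$, with
$\alpha_i,\beta_j\in(0,1)$. Order these numbers as
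$\alpha_1\geqs\alpha_2\geqs\dots$ and $\beta_1\leqs\beta_2\leqs\dots$. By assumption,
$$
\#\{i:\alpha_i>s\}+\#\{j:\beta_j<s\}\geqs r,\qquad s\in[0,1].
$$
The values $s=0$ and $s=1$ show that both lists have at least $r$ entries. The value
$s=\alpha_i$ gives $\beta_{r+1-i}<\alpha_i$ for $i\leqs r$. On the sum of the two
corresponding basis vectors both forms equal $\beta_{r+1-i}-\alpha_i<0$. Altogether
we have found $n$ vectors which are negative and mutually orthogonal in both forms.
\end{proof}

\begin{lemma}\label{l:tilt}
Let $\sigma>0$ and $\ell(z(zI+A)^{-1})\leqs\rho\leqs1/10$ for all $z\geqs\sigma$.
Then the construction in Figure~\ref{f:alg} can be carried out, and
\begin{equation}\label{tilt}
\|Q_1-Q\|\leqs3\rho,\qquad AQ_1-Q_1\tA=W(\tA+\sigma I),\qquad\|W\|\leqs4.5\rho .
\end{equation}
\end{lemma}

\begin{proof}
Let $z>0$, $y\in\cM$ and $x=(zI+B)^{-1}y$. From $zx+Bx=y$ we get
$$
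\|(I-P)Bx\|=\|(I-P)zx\|\leqs\rho\|y\|,\qquad \|y\|^2\leqs2(\|zx\|^2+\|Bx\|^2).
$$
Hence, $z^2q(x)+q(Bx)\leqs0$ on the $n$-dimensional space $(zI+B)^{-1}\cM$. So
Lemma~\ref{l:forms} applies to the forms $q(x)$ and $q(Bx)$, the cases $s=0,1$
following by continuity. This gives $\cX$. By (F1), $P_\cX$ and $P_{B\cX}$ are within
$2\rho$ of $P$, and $\|Q_1-Q\|\leqs\arcsin2\rho\leqs3\rho$.

Set $W=BQ_1(\tA+\sigma I)^{-1}-Q_1$. Then the identity in~\eqref{tilt} holds,
$Q_1^TW=0$, and $(Q_1+W)\xi\in B\cX$ for all $\xi$. Since
$\|P_\cX-P_{B\cX}\|\leqs4\rho$, we obtain
$\|W\xi\|^2\leqs16\rho^2(\|\xi\|^2+\|W\xi\|^2)$, which gives the bound on $W$.
\end{proof}

Since $\tA+\sigma I$ is a factor of the defect in~\eqref{tilt}, the defect is small
on slowly varying solutions, although its norm may be large. This is what prevents
the error from accumulating.

\begin{proposition}\label{p:phi}
Let $A$ be accretive, $Q^TQ=I$ and $T>0$. There is a matrix $Q_1$ with orthonormal
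columns such that the accretive matrix $\tA=Q_1^TAQ_1$ satisfies
$\err_\varphi(\tA)\leqs50\,\delta_\varphi$. If $A$ is symmetric, then also
$\err_{\exp}(\tA)\leqs50\,\delta_\varphi\leqs50\,\delta_{\exp}$.
\end{proposition}

\begin{proof}
For accretive $\tA$ both errors are at most~2, so we may assume
$\delta:=\delta_\varphi\leqs1/20$. Let $z\geqs\sigma:=2/T$, $t=2/z$ and
$R=z(zI+A)^{-1}=\int_0^\infty ze^{-zs}e^{-sA}\,\mathrm{d}s$. We split the integral at
$t$ and integrate the first part by parts:
$$
R=2e^{-2}\varphi(-tA)+\int_0^tz^2se^{-zs}\varphi(-sA)\,\mathrm{d}s+e^{-2}e^{-tA}R .
$$
The weights in the first two terms are positive and add up to $1-e^{-2}$.
Furthermore, $e^{-tA}R=R-2\varphi(-tA)(I-R)$. By~\eqref{prod},
$$
\ell(R)\leqs(1-e^{-2})\delta+e^{-2}\bigl(3\ell(R)+2\delta\bigr),
\qquad\text{so that}\qquad \ell(R)\leqs\frac{e^2+1}{e^2-3}\,\delta\leqs2\delta .
$$
We apply Lemma~\ref{l:tilt} with $\rho=2\delta$. It suffices to bound the errors with
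$Q_1$ in place of $Q$ by $4\|W\|$, because
\begin{equation}\label{total}
4\|W\|+2\|Q_1-Q\|\leqs24\rho\leqs50\,\delta .
\end{equation}

Let now $t\in[0,T]$ be arbitrary. The matrix $X(t)=t\varphi(-tA)Q_1-Q_1t\varphi(-t\tA)$
satisfies $X(0)=0$ and, by~\eqref{tilt},
$$
X'=-AX-W\bigl(I-e^{-t\tA}+\sigma t\varphi(-t\tA)\bigr).
$$
The last term has norm at most $4\|W\|$. Hence, $\|X(t)\|\leqs4t\|W\|$, which proves
the first claim.

For the exponential we have
$$
Q_1e^{-t\tA}-e^{-tA}Q_1=\int_0^te^{-(t-s)A}W(\tA+\sigma I)e^{-s\tA}\,\mathrm{d}s .
$$
The term with $\sigma$ contributes at most $2\|W\|$. If $A$ is symmetric, then
$\|Ae^{-sA}\|$ and $\|\tA e^{-s\tA}\|$ are at most $1/(es)$. So the term with $\tA$
contributes at most $\|W\|e^{-1}\ln2$ on $[t/2,t]$. On $[0,t/2]$ integration by parts
turns it into
$$
e^{-tA/2}W(I-e^{-t\tA/2})-\int_0^{t/2}Ae^{-(t-s)A}W(I-e^{-s\tA})\,\mathrm{d}s,
$$
of norm at most $(1+e^{-1}\ln2)\|W\|$. The three contributions sum to at most $4\|W\|$.
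\end{proof}

For local interpolation operators, a small leakage can only be expected once
$t\|A\|$ is large. It is therefore useful to have a version which involves only the
multiples of a time step $\Delta t$. In the next statement one should think of
$E=e^{-\Delta tA}$.

\begin{proposition}\label{p:symstep}
Let $E$ be symmetric with eigenvalues in $[0,1]$, $Q^TQ=I$, $M\geqs1$ and
$\delta=\max_{0\leqs k\leqs M}\ell(E^k)$. There is a matrix $Q_1$ with orthonormal
columns such that $\tE=Q_1^TEQ_1$ satisfies $\|E^kQ-Q\tE^k\|\leqs50\,\delta$ for
$0\leqs k\leqs M$.
\end{proposition}

\begin{proof}
Again let $\delta\leqs1/20$. By~\eqref{prod}, $\ell(E^k)\leqs(1+k/M)\delta$ for all
$k$. In the series $z(zI+I-E)^{-1}=\sum_{k\geqs0}z(1+z)^{-k-1}E^k$ the weights form a
probability distribution with mean $1/z$. Hence, Lemma~\ref{l:tilt} applies to $I-E$
with $\sigma=1/M$ and $\rho=2\delta$, and
$$
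Q_1\tE^k-E^kQ_1=\sum_{j=0}^{k-1}E^{k-1-j}W(I-\tE+\sigma I)\tE^j .
$$
The term with $\sigma$ contributes at most $\|W\|$. Since $(1-x)x^j\leqs1/(j+1)$ on
$[0,1]$, so do the remaining terms with $j\geqs p:=\lfloor k/2\rfloor$. Those with
$j<p$ sum to
$$
E^{k-p}W(I-\tE^p)-\sum_{j=1}^{p-1}(I-E)E^{k-1-j}W(I-\tE^j),
$$
of norm at most $2\|W\|$. It remains to use~\eqref{total}.
\end{proof}

\subsection{The matrix exponential, a time stepping version}
For nonsymmetric $A$ the smoothing bound on $Ae^{-sA}$ is not available, and we need
a different argument. We pass to a dilation, in which a small leakage means that a
certain chain of subspaces is almost nested. The first lemma makes such a chain
exactly nested, and this is the only place where the logarithm enters. Its proof is a
bisection whose errors add in squares, much as in union bounds for sequential quantum
measurements~\cite{Gao15}.

\begin{lemma}\label{l:nest}
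Let $P_0,\dots,P_M$ be projections in a Hilbert space and let
$$
\delta_j=\max_{0\leqs b-a\leqs2^{-j}M}\|(I-P_b)P_a\|,\qquad
\eta^2=\sum_{j\geqs0}\delta_j^2\leqs\tfrac12 .
$$
Then there are projections $P_0'\leqs\dots\leqs P_M'$ with $\|P_k'-P_k\|\leqs5\eta$
for all $k$.
\end{lemma}

\begin{proof}
We first describe one step for a family whose defects $\|(I-P_b)P_a\|$, $a<b$, are at
most $d<1$. Let $c$ be a middle index. For $a<c$ and $x\in\ran P_a$ the sine of the
angle between $x$ and $P_cx$ is at most $d$, and $\|P_cx\|\geqs\sqrt{1-d^2}\,\|x\|$.
So $P_c\ran P_a$ is closed. Let $\hat P_a\leqs P_c$ be the projection onto it. Then,
for $a\leqs b<c$,
\begin{equation}\label{step}
\|\hat P_a-P_a\|\leqs d,\qquad\|P_c(\hat P_a-P_a)P_c\|\leqs d^2,\qquad
\|(I-\hat P_b)\hat P_a\|\leqs\frac{\|(I-P_b)P_a\|}{\sqrt{1-d^2}} .
\end{equation}
The first bound follows from the angle estimate and (F1). The second follows from
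$(1-d^2)\hat P_a\leqs P_cP_aP_c\leqs\hat P_a$. For the third, compare $P_cx$ with
$P_cP_bx\in\ran\hat P_b$. For $a>c$ we apply the same construction to the projections
$I-P_a$ in reversed order. This gives $\hat P_a\geqs P_c$ satisfying~\eqref{step}
with $I-P_c$ in place of $P_c$.

We keep $P_c$ and repeat the step for $(\hat P_a)_{a<c}$ in the space $\ran P_c$ and
for $(\hat P_a-P_c)_{a>c}$ in the space $\ran(I-P_c)$. The recursion ends with a nested
family $(P_k')$. At level $j=0,1,\dots$ the indices within a subfamily differ by at
most $2^{-j}M$. By induction from the third bound in~\eqref{step}, its defects exceed
the original ones at most by the factor $\gamma_j=(1-\sum_{i<j}\delta_i^2)^{-1/2}$.
Indeed, we can take $d=d_j:=\gamma_j\delta_j<1$, and
$\gamma_j/(1-d_j^2)^{1/2}=\gamma_{j+1}$. In particular, $\sum_jd_j^2\leqs2\eta^2$.

Fix $k$ and let $X_j$ be the change of the $k$th projection at level $j$. Let $G_j$
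project onto that one of the two parts of the current space in which the recursion
for $k$ does not continue. The $G_j$ have mutually orthogonal ranges. By~\eqref{step},
$\|X_j\|\leqs d_j$ and $\|(I-G_j)X_j(I-G_j)\|\leqs d_j^2$. Write
$$
P_k'-P_k=\sum_jG_jX_j+\sum_j(I-G_j)X_jG_j+\sum_j(I-G_j)X_j(I-G_j).
$$
By orthogonality, the first sum and the adjoint of the second have norms at most
$(\sum_jd_j^2)^{1/2}$. Hence, $\|P_k'-P_k\|\leqs2\sqrt2\,\eta+2\eta^2\leqs5\eta$.
\end{proof}

The second lemma is a finite time version of the commutant lifting
theorem~\cite{SzNagy}.

\begin{lemma}\label{l:lift}
For $i=1,2$, let $U_i$ be an orthogonal operator on $\cK_i$ and let
$U_i\cL_i\subset\cL_i$. Let $X:\cK_1\to\cK_2$ be bounded, with
$\|(I-P_{\cL_2})XP_{\cL_1}\|\leqs\eta$ and $\|U_2X-XU_1\|\leqs\eta/M$. Then there is
an operator $X'$ with
$$
X'\cL_1\subset\cL_2,\qquad\|X'-X\|\leqs3\eta,\qquad\|U_2X'-X'U_1\|\leqs6\eta/M .
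$$
\end{lemma}

\begin{proof}
For $0\leqs k\leqs M$ we have $\|U_2^{-k}XU_1^k-X\|\leqs\eta$. Applying (F4) to the
chains $U_1^k\cL_1$ and $U_2^k\cL_2$, $0\leqs k\leqs M$, we get $Y$ with
$\|Y-X\|\leqs2\eta$ such that each $Y_k=U_2^{-k}YU_1^k$ maps $\cL_1$ into $\cL_2$.
Also, $\|Y_k-X\|\leqs3\eta$. Take $X'=M^{-1}\sum_{k=0}^{M-1}Y_k$ and note that
$U_2^{-1}X'U_1-X'=(Y_M-Y_0)/M$.
\end{proof}

\begin{proposition}\label{p:step}
Let $E\in\Rr^{N\times N}$ be a contraction, $Q^TQ=I$, $M\geqs1$ and
\begin{equation}\label{eta}
\eta^2=\sum_{j\geqs0}\ \max_{0\leqs k\leqs2^{-j}M}\ell(E^k)^2
\ \leqs\ (1+\log_2M)\max_{0\leqs k\leqs M}\ell(E^k)^2 .
\end{equation}
There is a contraction $\tE\in\Rr^{n\times n}$ with $\|E^kQ-Q\tE^k\|\leqs C_0\eta$ for
$0\leqs k\leqs M$, where $C_0$ is an absolute constant.
\end{proposition}

\begin{proof}
Any contraction gives an error at most~2. We may therefore assume that $\eta$ is
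below a small absolute constant. Take $\cK$, $U$, $\cD$ from (F2) and set
$\cN=\cM\oplus\cD$. Our aim is a subspace $\cN^\circ$ with
\begin{equation}\label{aim}
\cD\subset\cN^\circ,\qquad P_{\cN^\circ}-P_\cN=O(\eta),\qquad
(I-P_{\cN^\circ})UP_{\cN^\circ}=O(\eta/M).
\end{equation}

\emph{Step 1: an exact chain.}
Since $U^kx-E^kx\in\cD$ for $x\in\Rr^N$ and $U^k\cD\subset\cD$, we have
$\|(I-P_\cN)U^kP_\cN\|=\ell(E^k)$. Hence, Lemma~\ref{l:nest} applies to
$P_k=U^{-k}P_\cN U^k$. The spaces $\cN_k=U^k\ran P_k'$, $0\leqs k\leqs M$, satisfy
$$
U\cN_k\subset\cN_{k+1}\quad(k<M),\qquad P_{\cN_k}-P_\cN=O(\eta).
$$

\emph{Step 2: closing the chain.}
By (F1), $e^Z\cN_M=\cN_0$ for some $Z=-Z^*=O(\eta)$. We spread this rotation over all
steps by setting
$$
R_k=U^{k-M}e^{kZ/M}U^{M-k},\qquad\cN_k'=R_k\cN_k,\qquad
U_k=R_{k+1}UR_k^{-1}=U^{k+1-M}e^{Z/M}U^{M-k}.
$$
Then $\cN_M'=\cN_0'$, $U_k\cN_k'\subset\cN_{k+1}'$ and $U_k-U=O(\eta/M)$. On the
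direct sum of $M$ copies of $\cK$, let $\hat U$ be the orthogonal operator which maps
copy $k$ to copy $k+1$ modulo $M$ by $U_k$. It leaves
$\hat\cN=\cN_0'\oplus\dots\oplus\cN_{M-1}'$ invariant. The projection $\hat P$ onto
$\hat\cN$ and the isometry $Vx=M^{-1/2}(x,\dots,x)$ satisfy
\begin{equation}\label{V}
\hat UV-VU=O(\eta/M),\qquad\hat PV-VP_\cN=O(\eta).
\end{equation}

\emph{Step 3: returning to one copy.}
By~\eqref{V} and the adjoint relations, $VV^*$ commutes with $\hat U$ up to
$O(\eta/M)$ and with $\hat P$ up to $O(\eta)$. We apply Lemma~\ref{l:lift} twice: to
$VV^*$ with $\cL_1=\cL_2=\hat\cN$, and to $V$ with $\cL_1=\cD$, $\cL_2=\hat\cN$. Call
the results $X$ and $V'$. The spectrum of $X$ lies in two discs of radius $O(\eta)$
around 0 and~1. The Riesz idempotent
$$
\Pi=\frac1{2\pi\mathrm{i}}\oint_{|\zeta-1|=1/2}(\zeta I-X)^{-1}\,\mathrm{d}\zeta
$$
is real. As the resolvent is $O(1)$ on the contour, $\Pi-VV^*=O(\eta)$ and
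$\hat U\Pi-\Pi\hat U=O(\eta/M)$. By Runge's theorem, $\Pi$ is a norm limit of
polynomials in $X$, so that $\Pi\hat\cN\subset\hat\cN$. Thus, $J=\Pi V'$ satisfies
$$
J-V=O(\eta),\qquad\hat UJ-JU=O(\eta/M),\qquad J\cD\subset\hat\cN .
$$
The operator $JV^*$ maps $\ran\Pi$ into itself and differs there from the identity by
$O(\eta)$. Hence, $J$ maps $\cK$ onto $\ran\Pi$. For small $\eta$ it has an inverse
$J^{-1}:\ran\Pi\to\cK$ with $\|J^{-1}\|\leqs2$, and $\|\Pi\|\leqs2$.

Define $\cN^\circ=\{x\in\cK:Jx\in\hat\cN\}$. This space contains $\cD$. For any
$x\in\cK$ the vector $J^{-1}\Pi\hat PJx$ belongs to $\cN^\circ$, and $x=J^{-1}\Pi Jx$.
Therefore,
\begin{equation}\label{dist}
\dist(x,\cN^\circ)\leqs4\|(I-\hat P)Jx\| .
\end{equation}
For a unit vector $x$, relation~\eqref{V} gives
$\|(I-\hat P)Jx\|=\|(I-P_\cN)x\|+O(\eta)$. So unit vectors of $\cN^\circ$ are within
$O(\eta)$ of $\cN$, and by~\eqref{dist} unit vectors of $\cN$ are within $O(\eta)$ of
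$\cN^\circ$. Finally, for a unit vector $x\in\cN^\circ$ we have $\hat UJx\in\hat\cN$,
whence $(I-\hat P)JUx=O(\eta/M)$ and $\dist(Ux,\cN^\circ)=O(\eta/M)$. This
proves~\eqref{aim}.

\emph{Step 4: the coarse grid matrix.}
The projection onto $\cN^\circ\ominus\cD$ differs from $P_\cM$ by $O(\eta)$. By (F1),
there is an isometry $Q_1=Q+O(\eta)$ of $\Rr^n$ onto $\cN^\circ\ominus\cD$. Set
$\tE=Q_1^*UQ_1$ and $E_1=(I-P_\cD)U$. Both are contractions, $E_1$ coincides with $E$
on $\Rr^N$, and
$$
E_1Q_1-Q_1\tE=(I-P_{\cN^\circ})UQ_1=O(\eta/M).
$$
Telescoping gives $E_1^kQ_1-Q_1\tE^k=O(\eta)$ for $k\leqs M$. Replacing $Q_1$ by $Q$
completes the proof.
\end{proof}

\subsection{The matrix exponential, a continuous time version}
The sum in~\eqref{eta} stays bounded as the time step tends to zero. This allows us
to pass to the limit.

\begin{proposition}\label{p:exp}
Let $A$ be accretive, $Q^TQ=I$ and $T>0$. There is an accretive
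$\tA\in\Rr^{n\times n}$ with
$$
\err_{\exp}(\tA)\leqs C\sqrt{\ln(2+T\|A\|)}\;\delta_{\exp},
$$
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $A\ne0$, $\delta=\delta_{\exp}$ and $t_0=\min\{T,1/(4\|A\|)\}$. By~\eqref{prod},
$\ell(A^j)\leqs j\|A\|^{j-1}\ell(A)$, and the exponential series yields
$$
\delta\geqs\ell(e^{-t_0A})\geqs(2-e^{1/4})\,t_0\ell(A)\geqs\tfrac12t_0\ell(A).
$$
Also, $\ell(e^{-tA})\leqs k\,\ell(e^{-tA/k})\to t\ell(A)$ as $k\to\infty$. Hence,
$\ell(e^{-tA})\leqs\delta\min\{1,2t/t_0\}$ on $[0,T]$. For $h=T/M$ and $E=e^{-hA}$ the
quantity~\eqref{eta} thus satisfies, for all $M$,
$$
\eta^2\leqs\eta_*^2:=\delta^2\sum_{j\geqs0}\min\{1,2^{1-j}T/t_0\}^2
=O\bigl(\delta^2\ln(2+T\|A\|)\bigr).
$$
If $C_0\eta_*>1/4$, take $\tA=0$. Otherwise, let $\tE_M$ be given by
Proposition~\ref{p:step}, with $M$ so large that $K=\lfloor t_0/h\rfloor\geqs1$. For
$k\leqs K$ we have $\|\tE_M^k-I\|\leqs C_0\eta_*+\|E^k-I\|\leqs1/2$. The identity
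$$
(\tE_M-I)\sum_{k=0}^{K-1}\tE_M^k=\tE_M^K-I
$$
then shows that $\|\tE_M-I\|\leqs1/K$. So the accretive matrices $(I-\tE_M)/h$ are
bounded as $M\to\infty$, and a subsequence converges to an accretive $\tA$. Along it
$\tE_M^{\lfloor t/h\rfloor}\to e^{-t\tA}$, and $\err_{\exp}(\tA)\leqs C_0\eta_*$.
\end{proof}

\section{Examples and lower bounds}\label{s:low}
\subsection{The Galerkin matrix}
The tilt in Figure~\ref{f:alg} cannot be omitted. Let $0<\eps\leqs1/2$,
$A=\operatorname{diag}(0,1)$, $Q=(\sqrt{1-\eps^2},\eps)^T$ and $T=\eps^{-2}$. For both
functions $\delta_f\leqs\eps$. The Galerkin matrix is $\eps^2$, and the first component
of the error at $t=T$ equals $\sqrt{1-\eps^2}\,(1-f(-1))>0.3$. Hence,
$$
\err_f(Q^TAQ)\geqs0.3\sqrt{T\|A\|}\;\delta_f .
$$

\subsection{1D advection equation}
We now show that no choice of $\tA$ removes the logarithmic factor. Let $m\geqs1$ be
an integer and set
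$$
D=2^m,\qquad K=2^9D^3,\qquad M=2K,\qquad w=2^{41}D^{11},\qquad T=Mw=2^{14m+51}.
$$
These constants are not optimized. What matters is that $\ln M$ and $\ln T$ are of
order $m$.

Consider two uncoupled advection equations with unit velocity, discretized by first
order upwind differences on the nodes $j=-T,\dots,T-1$. With the shift $Se_j=e_{j+1}$,
$Se_{T-1}=0$, this gives
\begin{equation}\label{upwind}
A=I-\bS,\qquad\bS=S\oplus S .
\end{equation}
The matrix $A$ is accretive and $1\leqs\|A\|\leqs2$. Define $Y=Y_1+\dots+Y_m$ by
$$
Y_ke_j=\begin{cases}(1-j/d_k)\,e_{j-d_k},&0\leqs j<d_k,\\0,&\text{otherwise},\end{cases}
\qquad d_k=2^kw .
$$
Let the columns of $Q$ be an orthonormal basis of
\begin{equation}\label{space}
\cM=\{(x,\,y+\eps Yx):\ x,y\text{ vanish at all nodes }j<0\},
\end{equation}
so that $n=N/2$. In this space a profile $x$ in the first component is followed, in
the second component, by $m$ weak copies at the distances $d_k$. At any given time
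essentially one copy contributes to the leakage, but a coarse grid matrix has to
account for all of them.

\begin{proposition}\label{p:low}
Let $2^{-m}\leqs\eps\leqs m^{-1/2}$ and let $A$, $Q$ be given
by~\eqref{upwind} and~\eqref{space}. Then $\ell(e^{-tA})\leqs2\eps$ for all $t\geqs0$.
On the other hand, for $E=e^{-wA}$ and every contraction $\tE\in\Rr^{n\times n}$,
\begin{equation}\label{low}
\max_{0\leqs k\leqs M}\|E^kQ-Q\tE^k\|\geqs\frac{\eps\sqrt m}{20}.
\end{equation}
In particular, $\err_{\exp}(\tA)\geqs\eps\sqrt m/20$ for every accretive $\tA$. If
$\eps=2^{-m}$, these bounds hold for all matrices $\tE$ and $\tA$.
\end{proposition}

The proof uses a known polynomial of Rudin--Shapiro type. We recall its construction.

\begin{lemma}\emph{\cite{Fournier74}}\label{l:poly}
There is a real polynomial $F(z)=\sum_{i=1}^{D-1}c_iz^i$ with $|F(z)|\leqs\sqrt e$ for
$|z|=1$ and $c_{2^k-1}=m^{-1/2}$ for $k=1,\dots,m$.
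\end{lemma}

\begin{proof}
Let $n_k=2^k-1$, $F_0=0$, $G_0=1$ and
$$
F_k=F_{k-1}+m^{-1/2}z^{n_k}G_{k-1},\qquad G_k=G_{k-1}-m^{-1/2}z^{-n_k}F_{k-1}.
$$
By induction, the exponents of $F_k$ lie in $[1,n_k]$, those of $G_k$ lie in
$[-n_k,0]$, and $G_k$ has constant term~1. The terms added to $F_{k-1}$ have exponents
above $n_{k-1}$, so earlier coefficients are kept. On the unit circle
$|F_k|^2+|G_k|^2=(1+1/m)^k$. Take $F=F_m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:low}]
\emph{Step 1: the leakage.}
Let $P_-$ be the projection onto the nodes $j<0$ and $\Delta_r=P_-S^rY-YS^r$. For
$j,r\geqs0$,
\begin{equation}\label{Delta}
\Delta_re_j=\sum_{k:\ d_k>j+r}\frac r{d_k}\,e_{j+r-d_k}.
\end{equation}
Hence, for $x,y$ as in~\eqref{space},
$\|\Delta_rx\|\leqs\sum_{d_k>r}(r/d_k)\|x\|\leqs2\|x\|$. Moreover,
\begin{equation}\label{shift}
\bS^r(x,\,y+\eps Yx)\in(0,\eps\Delta_rx)+\cM .
\end{equation}
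Thus, $\ell(\bS^r)\leqs2\eps$ for all $r$. The same bound holds for
$e^{-tA}=e^{-t}\sum_r(t^r/r!)\bS^r$, which is a convex combination of these powers.

\emph{Step 2: test vectors.}
Let $\chi_+$ and $\chi_-$ be the unit vectors equal to $w^{-1/2}$ on $[0,w)$ and on
$[-w,0)$, respectively. Set
$$
u=(\chi_+,\eps Y\chi_+)\in\cM,\qquad v=(-\eps Y^T\chi_-,\chi_-)\perp\cM .
$$
The vectors $Y_k\chi_+$ have disjoint supports, so $\|u\|^2\leqs1+\eps^2m\leqs2$. The
vector $Y_k^T\chi_-$ is supported on $[d_k-w,d_k)$, where it is monotone with values
in $[0,2^{-k}w^{-1/2}]$. Hence, $\|v\|^2\leqs2$. For $-D<p<K$ let $v_p$ be $v$
translated by $pw$ nodes. All these translates fit in the grid. For $1\leqs i<D$,
relations~\eqref{Delta} and~\eqref{shift} show that
$(u,v_{-i})=(\bS^{iw}u,v)=\eps(\Delta_{iw}\chi_+,\chi_-)$. This equals $\eps(1-2^{-k})$
if $i=2^k-1$ and is zero otherwise. With $F$ from Lemma~\ref{l:poly} we obtain
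\begin{equation}\label{H}
H:=\sum_ic_i(u,v_{-i})\geqs\tfrac12\eps\sqrt m,\qquad
\Sigma:=\sum_i|c_i|\leqs\sqrt{eD}\leqs2D,
\end{equation}
where the bound on $\Sigma$ follows from Parseval's identity.

Numerical diffusion hardly affects $v$. Each component of $v$ has one sign, maximum
modulus at most $w^{-1/2}$ and total variation at most $2w^{-1/2}$. So a translation by
$j$ nodes on the infinite grid changes $v$ by at most $2\sqrt{|j|/w}$ in norm. The
vector $(E^T)^sv_p$ is the restriction to our grid of the mean of the translates of
$v_p$ by $-\nu$, where $\nu$ is a Poisson variable with mean and variance $sw$. By
Jensen's inequality,
\begin{equation}\label{kappa}
\|(E^T)^sv_p-v_{p-s}\|\leqs2(s/w)^{1/4}\leqs\kappa:=2^{-7}D^{-2}
\end{equation}
for $0\leqs s<K$, whenever $v_p$ and $v_{p-s}$ are defined.

\emph{Step 3: summing in two ways.}
Denote the left-hand side of~\eqref{low} by $\eta$ and suppose that
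$\eta<\eps\sqrt m/20$. Then $\|F(\tE)\|\leqs2$. For a contraction $\tE$ this is (F3).
For $\eps=2^{-m}$ and arbitrary $\tE$ it follows from
$$
\|F(\tE)\|\leqs\|F(E)\|+\eta\Sigma\leqs\sqrt e\,\bigl(1+\sqrt m\,2^{-m/2}/20\bigr)\leqs2 .
$$
Let $a=Q^Tu$ and $\Gamma(s,p)=(Q\tE^sa,v_p)$ for $0\leqs s\leqs M$. We have
$|\Gamma(s,p)|\leqs2(1+\eta)\leqs3$.

First fix $s$ with $0\leqs s<K$. By (F3), the vector
$\sum_ic_iv_{s-i}=F((\bS^T)^w)v_s$ has norm at most $\sqrt{2e}$. Replacing $Q\tE^sa$ by
$E^su$ and using~\eqref{kappa}, we get
\begin{equation}\label{rows}
\sum_ic_i\Gamma(s,s-i)\geqs\sum_ic_i(E^su,v_{s-i})-4\eta\geqs H-\sqrt2\,\kappa\Sigma-4\eta .
\end{equation}
Next fix $p$ with $0\leqs p<K$. The vector $b=F(\tE)a$ has norm at most $2\sqrt2$, and
$(Qb,v)=0$. Therefore,
\begin{equation}\label{cols}
\sum_ic_i\Gamma(p+i,p)=(Q\tE^pb,v_p)\leqs(Qb,(E^T)^pv_p)+4\eta\leqs2\sqrt2\,\kappa+4\eta .
\end{equation}
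For each $i$ the sums $\sum_{s=0}^{K-1}\Gamma(s,s-i)$ and
$\sum_{p=0}^{K-1}\Gamma(p+i,p)$ differ in at most $2D$ terms. Averaging~\eqref{rows}
over $s$ and~\eqref{cols} over $p$ thus gives
$$
H\leqs8\eta+\sqrt2\,\kappa(\Sigma+2)+\frac{6D\Sigma}K
\leqs8\eta+\Bigl(\frac{3\sqrt2}{128}+\frac{12}{512}\Bigr)\frac1D
<0.4\,\eps\sqrt m+\frac{0.1}D .
$$
Since $1/D\leqs\eps$, this contradicts~\eqref{H}. The statements on $\tA$ follow with
$\tE=e^{-w\tA}$.
\end{proof}

The ratio of the error to the leakage in Proposition~\ref{p:low} is at least
$\sqrt m/40$. Hence, the factors $\sqrt{1+\log_2M}$ and $\sqrt{\ln(2+T\|A\|)}$ in
Propositions~\ref{p:step} and~\ref{p:exp} have the optimal order.

\begin{note}
Take $\eps=m^{-1/2}$. The contractions $X(t)=Q^Te^{-tA}Q$ satisfy
$\|X(t+s)-X(t)X(s)\|\leqs2/\sqrt m$ for all $s,t\geqs0$. Yet their uniform distance from
every contraction semigroup is at least $1/20-2/\sqrt m$. Thus, Kazhdan's dimension-free
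stability theorem~\cite{Kazhdan82} does not extend from unitary groups to contraction
semigroups.
\end{note}

\subsection{The error term with the factor $t$}
Proposition~\ref{p:phi} measures the error~\eqref{term} relative to $t$, as a tolerance
does. If one takes the maximum of~\eqref{term} itself over the time interval, then
quasi-optimality fails for the $\varphi$ function too. To see this, we add a rotation
to the previous example.

\begin{proposition}\label{p:unscaled}
With $A$, $Q$, $\eps$ as in Proposition~\ref{p:low}, let
$$
A'=A\otimes I_2+I\otimes\Omega,\qquad
\Omega=\begin{pmatrix}0&2\pi\\-2\pi&0\end{pmatrix},\qquad Q'=Q\otimes I_2 .
$$
Then $A'$ is accretive, and $\Phi_t=t\varphi(-tA')$ satisfies
$\|(I-Q'Q'^T)\Phi_tQ'\|\leqs\eps$ for all $t\geqs0$. For every accretive $\tA$,
$$
\max_{t\in[0,T+1]}\|\Phi_tQ'-Q'\,t\varphi(-t\tA)\|\geqs\eps\sqrt m/1080 .
$$
\end{proposition}

\begin{proof}
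Let $\ell'$ be the seminorm $\ell$ for $Q'$. We have
$e^{-tA'}=e^{-tA}\otimes e^{-t\Omega}$, so $\ell'(e^{-tA'})\leqs2\eps$. The series
$(A')^{-1}=\sum_j(-A)^j\otimes\Omega^{-j-1}$ and the bound
$\ell(A)=\ell(\bS)\leqs2\eps$ give $\|(A')^{-1}\|\leqs1/4$ and
$\ell'((A')^{-1})\leqs2\eps/(2\pi-2)^2\leqs\eps/8$. The first claim follows
from~\eqref{prod} and $\Phi_t=(A')^{-1}(I-e^{-tA'})$.

Let $X_t=\Phi_tQ'-Q'\,t\varphi(-t\tA)$ and $s=1/9$. Then
$$
\Phi_s\bigl(e^{-tA'}Q'-Q'e^{-t\tA}\bigr)=X_{t+s}-X_t-X_se^{-t\tA}.
$$
Since $\|A'\|\leqs9$, we have $\|\varphi(-sA')-I\|\leqs1/2$ and $\|\Phi_s^{-1}\|\leqs18$.
So the error of the exponential on $[0,T]$ is at most $54\max_{t\leqs T+1}\|X_t\|$.
Finally, $e^{-wA'}=E\otimes I_2$, and the proof of~\eqref{low} applies unchanged with
$u\otimes(1,0)^T$ and $v_p\otimes(1,0)^T$.
\end{proof}

\section{Conclusions}
For an accretive matrix and a prolongation with orthonormal columns, the smallest
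coarse grid error~\eqref{err} is governed by the leakage of the coarse space. The two
quantities agree up to an absolute constant for the $\varphi$ function and for the
exponential of a symmetric matrix. For the exponential of a nonsymmetric matrix their
worst ratio is of order $\sqrt{\ln(2+T\|A\|)}$. Thus, a suitable coarse grid matrix
avoids the linear growth in time of residual-based estimates, but a slow growth
remains in general. The lower bound is asymptotic, and its coarse space is not produced
by a standard interpolation.

Several questions remain open. First, it would be useful to know when the construction
in Figure~\ref{f:alg} can be approximated cheaply by a sparse matrix. Next, we have no
matching upper bound for the error measure of Proposition~\ref{p:unscaled}. Finally,
for nonaccretive $\tA$ our lower bound is proved only for a very small leakage. We do
not know whether such matrices admit an error bound which depends on $\delta_{\exp}$
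alone and tends to zero with it.

\end{document}
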